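\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Flats Do Not Determine the Convex Calibration Dimension: A Near-Linear Gap and its Removal by Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete loss is usually minimized through a convex surrogate, and the convex calibration dimension is the least number of real outputs that such a surrogate needs. The known general lower bounds on this dimension are local. The strongest asks for a flat of small codimension through each label distribution on which one action stays optimal. We settle how tight this flat bound is. For every $\epsilon>0$, we construct losses on $n$ labels whose flat bound is $\mathcal{O}(1/\epsilon)$ and whose convex calibration dimension is at least $n^{1-\epsilon}$. With a flat bound of $\mathcal{O}(\log n)$, the dimension can be $\Omega(n/\log n)$, while $n-1$ always suffices. The proof uses a fixed-point argument to find a prediction at which no label has large leverage. We then identify what the flat bound does measure. For every loss with $m$ actions and flat bound $\varphi$, the least total dimension of a cascade of convex surrogates, trained one after another, lies between $\varphi$ and $\mathcal{O}(\varphi(\varphi+\log n)\log m)$. The upper bound is attained by \texttt{CE-GS}, which combines centerpoint elimination (CE) with a group search (GS). The gaps are established in two case studies on set-valued prediction, which also show that no bounded number of stages can remove them.
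\end{abstract}

\section{Introduction}
In classification, ranking and structured prediction, a learner chooses one of $m$ actions and pays a loss that depends on one of $n$ labels. Such a loss is hard to optimize directly. The standard remedy is to learn an $\R^d$-valued function by minimizing a convex surrogate, and to map its value to an action. This is consistent when the surrogate is {\it calibrated}~\cite{zhang2004,tewari2007}. Since $d$ is the number of real functions to be learned, one would like it to be much smaller than $n$.

Ramaswamy and Agarwal~\cite{ra2016} called the least possible $d$ the {\it convex calibration dimension} of the loss $\ell$, which we write as $\CC(\ell)$. They proved that $\CC(\ell)\le n-1$, gave a lower bound, and left a general characterization open. The natural candidate is the strongest general lower bound available, namely the flat bound of Finocchiaro, Frongillo and Waggoner~\cite{ffw2021}. If a prediction minimizes the surrogate risk at a distribution $p$, then its first-order condition is a system of $d$ linear equations in $p$. The same prediction, and hence the same action, is optimal on the entire flat of solutions. Thus $\CC(\ell)$ is at least the number $\varphi(\ell)$ of linear equations needed to certify an optimal action.

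To the best of our knowledge, it has not been known whether $\varphi(\ell)$ determines $\CC(\ell)$ up to a constant, or even up to a polynomial and logarithmic factors. We show that it does not, by almost the largest possible margin. We also show that the weaker of these two statements becomes true when convex surrogates can be trained in sequence.

\subsection{Related Work}

{\bf Lower bounds on the dimension:} The bound of~\cite{ra2016} is based on the subspace of feasible directions at a single distribution. Related arguments appear in property elicitation~\cite{agarwal2015,fk2021}, and the flat bound~\cite{ffw2021} unifies this approach. Local bounds are sharp in important cases. Recently, Zhang used the feasible-subspace bound to find the order of $\CC(\ell)$ for the multi-label $F_1$ and Jaccard losses~\cite{zhangF1,zhangJ}. Other lower bounds have been developed for polyhedral surrogates that embed the loss~\cite{ffw2020}, with the logarithmic-dimensional surrogate for abstention~\cite{rta2018} as a main example. These do not apply to arbitrary convex surrogates. We know of no earlier family of losses for which $\CC(\ell)/\varphi(\ell)$ was proved to be unbounded.

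{\bf Training in stages:} An adaptive learning reduction defines each learning problem in terms of the solutions to the earlier ones~\cite{ect2009,reductions2015}. Conditional elicitation~\cite{emmer2015} is the corresponding idea for statistical functionals. The cascades below are a finite version of these notions in which every stage is convex.

{\bf Techniques:} Our upper bound follows the pattern of Aho, Ullman and Yannakakis~\cite{auy1983}, who turned short certificates into a short adaptive protocol. It uses the centerpoint theorem~\cite{matousek} and the halving step of group testing~\cite{duhwang}. In the lower bound, we reduce all leverage scores by down-weighting a few rows. For a fixed matrix, this is due to Cohen {\it et al.}~\cite{cohen2015} and is related to Forster's normalization~\cite{forster}. Here the matrix itself depends on the weights, through the minimizer of the surrogate. The shifted grids in Lemma~\ref{lem:product} are a classical device of dimension theory~\cite{ostrand}. The first case study is close to the use of projective geometries by Alon, Moran and Yehudayoff~\cite{amy2016} to separate sign rank from VC dimension. The second uses the $\ell_1$ sampling argument of Talagrand~\cite{talagrand} and of Cohen and Peng~\cite{cohenpeng}.

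\subsection{Motivation and Contribution}
The flat bound examines one distribution at a time. A surrogate, however, must supply flats for all distributions, and these have to vary continuously in a suitable sense. A sequence of surrogates is less constrained, since it can make a discrete choice between two stages. We quantify both effects, and our contributions are the following.
\begin{itemize}
\item We prove that the flat bound can be loose by a nearly linear factor. For all large $n$ and $6\le t\le\log_2 n$, there is a loss with $\varphi(\ell)\le 2t-1$ and $\CC(\ell)=\Omega(n^{1-5/t}/\log n)$ (Theorem~\ref{thm:random}). An explicit loss with $2n+1$ actions has $\varphi(\ell)\le3$ and $\CC(\ell)\ge n^{1/4}/4$ (Theorem~\ref{thm:plane}).
\item Both gaps follow from a new necessary condition for calibration (Theorem~\ref{thm:global}). It assumes no smoothness, no polyhedral structure and no existence of minimizers.
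\item For every loss, we show that the least total dimension $\CS(\ell)$ of a calibrated cascade satisfies $\varphi\le\CS(\ell)=\mathcal{O}(\varphi(\varphi+\log n)\log m)$ (Theorem~\ref{thm:cascade}).
\item Finally, we show that many stages are needed. For the explicit loss and any fixed $k$, the least total dimension with $k$ stages is $n^{\Theta(1/k)}$. With no limit on the stages it is $\Theta(\log n)$.
\end{itemize}
Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:alg} describes \texttt{CE-GS}. The general bounds are derived in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:disc}. Section~\ref{sec:cases} contains the two separations, and Section~\ref{sec:con} concludes. Table~\ref{tab:comp} compares the bounds and Table~\ref{tab:not} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Loss} & {\bf Flat bound~\cite{ffw2021}} & {\bf One surrogate (this paper)} & {\bf Cascade (this paper)}\\ \hline
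Projective plane & at most $3$ & at least $n^{1/4}/4$ & $\Theta(\log n)$\\
Random sets, $t=\lceil 6/\epsilon\rceil$ & $\mathcal{O}(1/\epsilon)$ & at least $n^{1-\epsilon}$ & $\mathcal{O}(\epsilon^{-1}\log n)$\\
Random sets, $t=\lfloor\log_2n\rfloor$ & $\mathcal{O}(\log n)$ & $\Omega(n/\log n)$ & $\mathcal{O}(\log^2 n)$\\ \hline
\end{tabular}
\caption{Comparison of dimensions for large $n$}
\label{tab:comp}
\end{table}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|}
\hline
{\bf Symbol} & {\bf Meaning}\\ \hline
$n$, $m$, $\cA$ & Number of labels, number of actions, set of actions\\
$\Delta$, $\Delta_\eta$ & Distributions on $[n]$, those with all coordinates at least $\eta$\\
$\ell_a$, $Q_a$ & Loss vector of action $a$, set of distributions at which $a$ is optimal\\
$\varphi$, $\CC$, $\CS$ & Flat bound, convex calibration dimension, cascade dimension\\
$e_j$, $\one$ & Standard basis vector, all-ones vector\\
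$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix\\
$\Pi_E$ & Orthogonal projector onto the subspace $E$\\ \hline
\end{tabular}
\caption{Notation}
\label{tab:not}
\end{table}

\section{Problem Setup}
\label{sec:setup}
A loss $\ell$ assigns a vector $\ell_a\in\R^n_+$ to each action $a\in\cA$. The risk of $a$ at $p\in\Delta$ is $\ip{\ell_a}{p}$, and its regret is $\ip{\ell_a}{p}-\min_{c}\ip{\ell_c}{p}$. The polytope on which this regret vanishes is $Q_a$. We exclude the trivial case in which some $Q_a$ equals $\Delta$.

{\bf Surrogates:} A {\it stage} of dimension $d$ consists of a nonempty convex set $C\subseteq\R^d$, convex functions $\psi_y:C\to[0,\infty)$ for $y\in[n]$, and a link $\chi$ from $C$ to a finite set of outputs. Let
\begin{align}
H(p)=\inf_{u\in C}\ip{p}{\psi(u)},\qquad H_o(p)=\inf_{u:\,\chi(u)=o}\ip{p}{\psi(u)}, \nonumber
\end{align}
where $\inf\emptyset=\infty$. The output $o$ is {\it $\delta$-reachable} at $p$ if $H_o(p)\le H(p)+\delta$, and it is {\it reachable} if this holds with $\delta=0$. A stage whose outputs are actions is {\it calibrated} if, at every $p\in\Delta$, all reachable actions are optimal. This is the definition of~\cite{ra2016}, and $\CC(\ell)$ is the least dimension of a calibrated stage.

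{\bf Least-squares stages:} Given $G\in\R^{d\times n}$, take $\psi_y(u)=\|u-Ge_y\|^2$. Then $\ip{p}{\psi(u)}$ equals $\|u-Gp\|^2$ plus a term that does not depend on $u$. Hence, if $Gp\in C$, the output $o$ is reachable at $p$ exactly when $Gp$ lies in the closure of $\chi^{-1}(o)$. Our upper bounds use only such stages.

{\bf Flats:} The local lower bound is the following quantity.
\begin{definition}
The flat bound $\varphi=\varphi(\ell)$ is the least $d$ such that, for every $p\in\Delta$ of full support, there are $G\in\R^{d\times n}$ and $a\in\cA$ with $p\in\{q\in\Delta:Gq=0\}\subseteq Q_a$.
\end{definition}
The bound can also be applied at distributions without full support. In our separations, we construct flats through every $p\in\Delta$, so that they cover this version too.

\subsection{Cascade Model}
\begin{definition}
A cascade of type $(d_1,\ldots,d_k)$, where $d_i\ge1$, is a finite rooted tree with all leaves at depth $k$. Each node at depth $i-1$ carries a stage of dimension $d_i$ whose outputs are its children, and each leaf carries an action. A node is reachable (or $\delta$-reachable) at $p$ if every output on the path to it is. The cascade is calibrated if, at every $p\in\Delta$, all reachable leaves carry optimal actions. The least total dimension $\sum_i d_i$ of a calibrated cascade is $\CS(\ell)$.
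\end{definition}
The case $k=1$ is a single surrogate, so that $\CS(\ell)\le\CC(\ell)$. As for a single surrogate~\cite{zhang2004}, calibration holds uniformly over $\Delta$.
\begin{lemma}
\label{lem:uniform}
For any stage, $H$ is continuous on $\Delta$, and so is $H_o$ for every $o$ in the range of $\chi$. For a calibrated cascade and any $\gamma>0$, there is $\delta>0$ such that, at every $p$, all $\delta$-reachable leaves have regret less than $\gamma$.
\end{lemma}
\begin{proof}
An infimum of linear functions is upper semicontinuous. For $0<\eta<1$, all $q$ near $p$ satisfy $q\ge(1-\eta)p$ coordinatewise. Since $\psi\ge0$, this gives $H_o(q)\ge(1-\eta)H_o(p)$, and likewise for $H$. Continuity follows. If the second claim failed, some leaf would be $\delta_i$-reachable with regret at least $\gamma$ at points $p_i\to p$, with $\delta_i\to0$. This leaf would be reachable and not optimal at $p$.
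\end{proof}
In a learning problem, the stages are trained in order. The first $i-1$ predictors send each instance to a node, and the $i$-th predictor is one $\R^{d_i}$-valued function trained with the surrogate of that node. Thus $\sum_id_i$ real functions are learned in total. By Lemma~\ref{lem:uniform} and Markov's inequality, vanishing excess risk in every stage gives vanishing regret for $\ell$.

\section{\texttt{CE-GS}: Construction and Features}
\label{sec:alg}
We first describe \texttt{CE-GS} as a procedure that tests signs of linear functions of an unknown $p\in\Delta_\eta$, where $0<\eta\le1/n$. In Section~\ref{sec:analysis}, we remove $\eta$ and replace the tests by least-squares stages. The procedure keeps an incumbent action and a set $A$ of actions that might still be better. Each round finds a useful certificate, removes a part of $A$, and updates the incumbent. The steps are listed in Algorithm~\ref{alg:main}.

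\subsection{Certificates}
\begin{definition}
\label{def:cert}
Let $\emptyset\ne A\subseteq\cA$. An $A$-certificate at $q\in\Delta$ consists of an action $a$ and vectors $x_c$ $(c\in A)$ and $h$ in $\R^n$ such that:
\begin{enumerate}
\item[(i)] $x_c\ge\ell_a-\ell_c$ coordinatewise and $\ip{x_c}{q}=0$ for all $c\in A$;
\item[(ii)] the vectors $x_c$ span a space of dimension at most $\varphi$;
\item[(iii)] $h\in\conv\{x_c:c\in A\}$, and for every $z\in\R^n$, at least $|A|/(\varphi+1)$ actions $c\in A$ satisfy $\ip{x_c}{z}\le\ip{h}{z}$.
\end{enumerate}
\end{definition}
A certificate at $q$ is informative far from $q$. At any $p\in\Delta$ with $\ip{h}{p}\le0$, it shows that $a$ is at least as good as a $1/(\varphi+1)$ fraction of $A$. The next lemma provides a short list that always contains such a certificate.
\begin{lemma}
\label{lem:mixture}
For every $A\neq\emptyset$ and $\eta$, there are $N\le n+1$ $A$-certificates $(a^i,(x^i_c)_c,h^i)$, at possibly different distributions, and weights $\lambda_i>0$ such that
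\begin{align}
\sum_{i=1}^N\lambda_i\ip{h^i}{p}\le0\qquad\text{for all }p\in\Delta_\eta. \label{eq:mixture}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:mixture}.
\end{proof}

\subsection{Group Search and Elimination}
Any partial sum of \eqref{eq:mixture} is a single linear function of $p$. The \texttt{GS} phase tests the sum over half of the current indices and keeps a half whose sum is nonpositive. After at most $\lceil\log_2(n+1)\rceil$ tests, it holds one index $i$ with $\ip{h^i}{p}\le0$. The \texttt{CE} phase then reads the signs of all $\ip{x^i_c}{p}$. There can be $m$ of them, but by (ii) they depend on only $\varphi$ linear functions of $p$.

\begin{algorithm}[t]
\caption{\texttt{CE-GS}}
\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Parameters:} $\eta$ and $R=\lfloor(\varphi+1)\ln m\rfloor+1$.
\State {\bf Initialization:} $A\gets\cA$, and $a^\star\gets$ any action.
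\For{$R$ rounds, or until $A=\emptyset$}
\State Take the certificates and weights of Lemma~\ref{lem:mixture} for $A$, and set $I\gets[N]$.
\While{$|I|>1$} \Comment{\texttt{GS} phase}
\State Let $I'$ consist of the first $\lceil|I|/2\rceil$ elements of $I$.
\State If $\sum_{i\in I'}\lambda_i\ip{h^i}{p}\le0$, set $I\gets I'$. Otherwise, set $I\gets I\setminus I'$.
\EndWhile
\State With $I=\{i\}$, set $A\gets\{c\in A:\ip{x_c^i}{p}>0\}$. \Comment{\texttt{CE} phase}
\State If $\ip{\ell_{a^i}-\ell_{a^\star}}{p}\le0$, set $a^\star\gets a^i$.
\EndFor
\State Return $a^\star$.
\end{algorithmic}
\end{algorithm}

\subsection{Illustrative Example}
To see the \texttt{GS} phase in isolation, let $n=8$, $\lambda_i=1$ and $h^i=\frac18\one-e_i$. These vectors sum to zero, and the task is to find a label of probability at least $1/8$. Let $p=(0,0,0.1,0,0.3,0,0.6,0)$. The group $\{1,2,3,4\}$ has sum $0.4$, so the search moves to $\{5,6,7,8\}$. The groups $\{5,6\}$ and $\{5\}$ have sums $-0.05$ and $-0.175$, and the search returns label $5$. Label $7$ would also have been valid. When a tested sum crosses zero, the search jumps from one valid answer to another, and all later tests change with it.

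\section{Analysis of Surrogates and Cascades}
\label{sec:analysis}

\subsection{Calibration of \texttt{CE-GS}}
\begin{lemma}
\label{lem:correct}
For every $p\in\Delta_\eta$, Algorithm~\ref{alg:main} returns an optimal action.
\end{lemma}
\begin{proof}
The \texttt{GS} phase preserves $\sum_{i\in I}\lambda_i\ip{h^i}{p}\le0$, so it ends with $\ip{h^i}{p}\le0$. By (iii) with $z=p$, at least $|A|/(\varphi+1)$ actions are removed. By (i), each removed action $c$ has $\ip{\ell_{a^i}-\ell_c}{p}\le\ip{x_c^i}{p}\le0$, so it is no better than the updated incumbent. Since $me^{-R/(\varphi+1)}<1$, all actions are removed within $R$ rounds.
\end{proof}
A {\it sign tree} of type $(d_1,\ldots,d_k)$ is a tree of depth $k$ with actions at its leaves. Each node at depth $i-1$ holds a list of at most $m$ unit vectors in $\R^n$, of rank at most $d_i$. Its children are indexed by the subsets of this list, and $p$ moves to the child $\{x:\ip{x}{p}\le0\}$.
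\begin{lemma}
\label{lem:limit}
Suppose that for every $\eta\in(0,1/n]$ some sign tree of type $(d_1,\ldots,d_k)$ returns an optimal action on all of $\Delta_\eta$. Then there is a calibrated cascade of the same type.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:limit}.
\end{proof}

\subsection{Fixed-Point Form of a Surrogate}
For the lower bounds, we replace minimization by a continuous equation. A {\it system} of dimension $D$ consists of a nonempty compact convex set $U\subseteq\R^D$, continuous maps $T_1,\ldots,T_n:U\to U$, and a number $\rho>0$. We say that $q\in\Delta$ {\it fits} $u\in U$ if
\begin{align}
\Big\|u-\sum_yq_yT_y(u)\Big\|\le\rho. \nonumber
\end{align}
\begin{lemma}
\label{lem:prox}
For every stage and every $\delta>0$, there is a system with $U\subseteq C$ such that $\chi(u)$ is $\delta$-reachable at $q$ whenever $q$ fits $u$.
\end{lemma}
\begin{proof}
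The proof is given in Appendix~\ref{app:prox}.
\end{proof}
A whole cascade can also be written as one system. In doing so, the dimensions multiply.
\begin{lemma}
\label{lem:product}
Suppose that $\ell$ has a calibrated cascade of type $(d_1,\ldots,d_k)$, and let
\begin{align}
D=\prod_{i=1}^k(d_i+1)-1. \label{eq:D}
\end{align}
For every $\gamma>0$, there are a system of dimension $D$ and a map $\alpha:U\to\cA$ such that $\alpha(u)$ has regret less than $\gamma$ at $q$ whenever $q$ fits $u$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:product}.
\end{proof}
For a single surrogate, $D$ is simply its dimension.

\subsection{On the Dimension of Cascades and Single Surrogates}
We can now state the two general results. The first shows that flats determine the cascade dimension, up to a square and logarithmic factors.
\begin{theorem}
\label{thm:cascade}
For every loss with $n$ labels, $m$ actions and flat bound $\varphi$,
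\begin{align}
\varphi\le\CS(\ell)\le\big(\lfloor(\varphi+1)\ln m\rfloor+1\big)\big(\varphi+\lceil\log_2(n+1)\rceil+1\big). \nonumber
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:cascade}.
\end{proof}
The second is a necessary condition that flats do not detect. Call $p\in\Delta$ {\it spread} if $\max_jp_j\le2/n$. Let $\cF$ be a family of nonempty subsets of $[n]$. We say that $\ell$ {\it separates} $\cF$ if no action is optimal both at a spread distribution and at a distribution supported in a member of $\cF$. A subspace $E\subseteq\R^n$ is {\it $\mu$-balanced} if it is orthogonal to $\one$ and every diagonal entry of $\Pi_E$ is at most $\mu$. These diagonal entries are the leverage scores of the labels.
\begin{theorem}
\label{thm:global}
Suppose that $\ell$ separates $\cF$ and has a calibrated cascade of type $(d_1,\ldots,d_k)$, and let $D$ be as in \eqref{eq:D}. Then there are a set $J\subseteq[n]$ with $|J|\ge n/2$ and a $(2D/n)$-balanced subspace $E$ of dimension at most $D$ with the following property. For every $F\in\cF$ that meets $J$, some unit vector $x_F\in E$ is nonnegative on $F$.
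\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:global}.
\end{proof}

\section{Discussion on the Bounds}
\label{sec:disc}
Suppose that we wish to certify that a distribution is not supported in any member of $\cF$. It is enough to exhibit a few labels of positive probability that lie in no common member. This gives a flat of small codimension, whose equations place large leverage on those few labels.

A cascade can find such labels by a group search. For a single surrogate, the proof of Theorem~\ref{thm:global} lets the distribution respond to the prediction: a label loses probability whenever the gradients at that prediction give it large leverage. By Brouwer's theorem, the prediction and the response have a common fixed point. There, the distribution is still spread, but no label has large leverage. The surrogate must therefore exclude all members of $\cF$ by equations that involve many labels evenly. In the next section, we choose $\cF$ so that this takes many equations.

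Convexity enters this argument only through Lemma~\ref{lem:prox}. The same obstruction thus holds for any system with the property in Lemma~\ref{lem:product}, whether or not it comes from a convex surrogate.

\section{Case Studies in Set-Valued Prediction}
\label{sec:cases}
Both case studies use the same form of loss. Let $1\le t\le n/4$. Let $\cF$ be a family of nonempty subsets of $[n]$, each of size at most $n/4$, such that any $t$ distinct labels lie together in at most $b$ members, where $b\ge1$. An action is a pair $(S,s)$ of a set of labels and a level $s\in\{0,\ldots,t\}$. For $s<t$, the set $S$ is any set of size $s$. For $s=t$, it is any member of $\cF$. The loss is
\begin{align}
\ell_{(S,s)}(y)=s+(t+1)\,n^s\,\mathbb{I}(y\notin S). \label{eq:loss}
\end{align}
Thus, a higher level permits a larger set but carries a larger penalty for a miss. The action $(\emptyset,0)$ is a rejection, with constant cost $t+1$.

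\begin{lemma}
\label{lem:local}
The loss \eqref{eq:loss} has the following properties.
\begin{enumerate}
\item[(a)] It separates $\cF$.
\item[(b)] Every $p\in\Delta$ lies in a set $\{q\in\Delta:Gq=0\}$, where $G$ has at most $t+b$ rows, on which the set of optimal actions is constant. In particular, $\varphi\le t+b$.
\item[(c)] For every integer $l\ge1$, it has a calibrated cascade with $tl+1$ stages and total dimension $tl(\lceil n^{1/l}\rceil-1)+t+b-1$. In particular, $\CS(\ell)\le t\lceil\log_2n\rceil+t+b-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a spread $p$, every action with $s\ge1$ has $p(S)\le1/2$. Its risk is at least $1+(t+1)n/2>t+1$, so only rejection is optimal. If $p$ is supported in $F\in\cF$, then $(F,t)$ has risk $t$, so rejection is not optimal.

(b) For distinct labels $j_1,\ldots,j_t$, put $\tau_i=1-p_{j_1}-\cdots-p_{j_i}$, with $\tau_0=1$. Call the sequence {\it greedy} for $p$ if $p_{j_i}\ge\tau_{i-1}/n$ for all $i$. The $t$ most likely labels, in decreasing order, form such a sequence.

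Fix a greedy sequence, and let $(S,s)$ be optimal with $s\ge1$. A comparison with $(\{j_1,\ldots,j_{s-1}\},s-1)$ gives
\begin{align}
s+(t+1)n^sp(S^{\rm c})\le s-1+(t+1)n^{s-1}\tau_{s-1}. \nonumber
\end{align}
Hence $p(S^{\rm c})<\tau_{s-1}/n\le\tau_{i-1}/n\le p_{j_i}$ for all $i\le s$, so that $S$ contains $j_1,\ldots,j_s$. This leaves at most $t+b$ {\it candidates} for an optimal action. They are $(\{j_1,\ldots,j_s\},s)$ for $0\le s<t$, and $(F,t)$ for the members $F$ that contain $j_1,\ldots,j_t$.

Consider the equations $q_{j_i}=p_{j_i}$ for $i\le t$, and $q(F)=p(F)$ for these members $F$. They can be made homogeneous because $\ip{\one}{q}=1$. At every solution $q\in\Delta$, the same sequence is greedy and every candidate has the same risk as at $p$. This proves (b).

(c) One can select a maximizer among $\beta$ linear functions of $p$ by a least-squares stage of dimension $\beta-1$. Indeed, take $C=\R^{\beta-1}$, let the rows of $G$ be the differences from the first function, and link $u$ to a largest coordinate of $(0,u)$. Only true maximizers are then reachable.

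Let $\beta=\lceil n^{1/l}\rceil$. To find $j_i$, start with $W=[n]\setminus\{j_1,\ldots,j_{i-1}\}$. Split $W$ into $\min\{\beta,|W|\}$ groups whose sizes differ by at most one, and replace $W$ by a group with the largest average probability. This average never decreases. After $l$ stages, one label $j_i$ remains, and $p_{j_i}\ge\tau_{i-1}/n$. Thus $tl$ stages produce a greedy sequence, and a last stage of dimension $t+b-1$ selects a best candidate. The choice $l=\lceil\log_2n\rceil$ gives $\beta=2$.
\end{proof}
By (b), at least $|\mathrm{supp}(p)|-1-(t+b)$ independent directions at $p$ are feasible with both signs in every $Q_a$ that contains $p$. Hence, the feasible-subspace bound of~\cite{ra2016} is also at most $t+b$.

\subsection{Case Study 1: Lines of a Projective Plane}
Let the labels be the $n=r^2+r+1$ points of a projective plane of prime power order $r\ge4$, and let $\cF$ be its $n$ lines. Each line has $r+1\le n/4$ points, and two points lie on exactly one line. We take $t=2$ and $b=1$. The learner can thus reject, name a point, or name a line.

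\begin{theorem}
\label{thm:plane}
For this loss, $\varphi\le3$, and every calibrated cascade has $\prod_i(d_i+1)-1\ge n^{1/4}/4$. In particular, $\CC(\ell)\ge n^{1/4}/4$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:local} bounds $\varphi$ and allows us to apply Theorem~\ref{thm:global}. Let $\mu=2D/n$, and let $\cG$ be the set of lines that meet $J$. Counting incidences with $J$ gives $|\cG|(r+1)\ge|J|(r+1)$, so that $|\cG|\ge n/2$.

Put $v_j=\Pi_Ee_j/\sqrt\mu$. Then $\|v_j\|\le1$ and $\sum_j\|v_j\|^2=\dim(E)/\mu\le n/2\le|\cG|$. For $F\in\cG$, define
\begin{align}
K_{Fj}=\ip{x_F}{v_j}=\frac{x_F(j)}{\sqrt\mu},\qquad Z_{Fj}=K_{Fj}^2-K_{Fj}. \nonumber
\end{align}
Since $x_F$ is a unit vector orthogonal to $\one$, we have $\sum_jZ_{Fj}=1/\mu$. For $j\in F$, we have $0\le K_{Fj}\le1$, and hence $Z_{Fj}\le0$.

The line-point incidence matrix $B$ has all row and column sums equal to $r+1$, and $BB^\top=rI+\one\one^\top$. Therefore, $M=B-\frac{r+1}{n}\one\one^\top$ has norm $\sqrt r$. For any vectors $f_F$ and $g_j$ in a Euclidean space, the Cauchy--Schwarz inequality gives
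\begin{align}
\Big|\sum_{F\in\cG}\sum_jM_{Fj}\ip{f_F}{g_j}\Big|\le\sqrt r\,\Big(\sum_{F\in\cG}\|f_F\|^2\Big)^{1/2}\Big(\sum_j\|g_j\|^2\Big)^{1/2}. \nonumber
\end{align}
We apply this to the pairs $(x_F,v_j)$ and to the pairs $(x_F\otimes x_F,v_j\otimes v_j)$. In both cases, the right side is at most $\sqrt r\,|\cG|$. Consequently,
\begin{align}
0\ge\sum_{F\in\cG}\sum_jB_{Fj}Z_{Fj}\ge\frac{(r+1)|\cG|}{n\mu}-2\sqrt r\,|\cG|. \nonumber
\end{align}
As $n\mu=2D$, we obtain $D\ge(r+1)/(4\sqrt r)\ge\sqrt{r+1}/4\ge n^{1/4}/4$.
\end{proof}

This example also shows how the dimension depends on the number of stages. With $k$ stages, some $d_i+1$ is at least $(n^{1/4}/4)^{1/k}$. Conversely, by Lemma~\ref{lem:local}, total dimension $2l\,n^{1/l}+2$ suffices with $2l+1$ stages. For fixed $k$, the optimum is therefore $n^{\Theta(1/k)}$, and a polylogarithmic total dimension needs $\Omega(\log n/\log\log n)$ stages. Moreover, since $d+1\le2^d$,
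\begin{align}
\tfrac14\log_2n-2\le\CS(\ell)\le2\lceil\log_2n\rceil+2. \nonumber
\end{align}
Thus, the logarithms in Theorem~\ref{thm:cascade} cannot all be removed.

\subsection{Case Study 2: Random Sets}
To approach the upper bound $n-1$, we need larger sets and a sharper argument than the spectral one. The following lemma shows that, on a random set of labels, every nonzero vector of a balanced subspace is likely to have a negative entry. We write $z^-=\max\{-z,0\}$.

\begin{lemma}
\label{lem:sample}
Let $F$ contain each label independently with probability $\theta>0$, and let $E$ be a $\mu$-balanced subspace with $\mu=\theta/(1024\ln(2n))$. With probability at least $1/2$,
\begin{align}
\sum_{j\in F}x_j^-\ge\frac\theta4\|x\|_1\qquad\text{for all }x\in E. \label{eq:sample}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:sample}.
\end{proof}
A family of $n^3$ random sets is large enough to contain such an $F$ for every balanced subspace, up to a small perturbation. It is also small enough that few of its members share any $t$ labels. This leads to the main separation.

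\begin{theorem}
\label{thm:random}
There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and all integers $6\le t\le\log_2n$. Some loss of the form \eqref{eq:loss}, with $n$ labels and at most $n^t$ actions, satisfies
\begin{align}
\varphi(\ell)\le2t-1,\qquad\CS(\ell)\le t\lceil\log_2n\rceil+2t-2,\qquad\CC(\ell)>\frac{n^{1-5/t}}{2048\ln(2n)}. \nonumber
\end{align}
The last lower bound also holds for $\prod_i(d_i+1)-1$ in every calibrated cascade.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:random}.
\end{proof}
For fixed $0<\epsilon\le1$, the choice $t=\lceil6/\epsilon\rceil$ gives $\varphi=\mathcal{O}(1/\epsilon)$ and $\CC(\ell)\ge n^{1-\epsilon}$ for large $n$, with polynomially many actions. The choice $t=\lfloor\log_2n\rfloor$ gives $\varphi=\mathcal{O}(\log n)$ and $\CC(\ell)=\Omega(n/\log n)$.

\section{Conclusion}
\label{sec:con}
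The flat bound counts the linear equations that certify an optimal action at one distribution. We showed that it determines the dimension of convex cascades up to a square and logarithmic factors. For a single convex surrogate, it can be constant while the true dimension is $n^{1-\epsilon}$. Training convex surrogates in sequence can therefore need exponentially fewer outputs than training one. We have not obtained a formula for $\CC(\ell)$ itself, and our results show that any such formula must go beyond flats. It also remains open whether the square in Theorem~\ref{thm:cascade} is needed, and whether the certificates of \texttt{CE-GS} can be found efficiently for a general loss.

\appendices

\section{Proof of Lemma~\ref{lem:mixture}}
\label{app:mixture}
{\bf Existence of certificates:} Let $q\in\Delta_\eta$, and take $G\in\R^{\varphi\times n}$ and $a$ from the definition of $\varphi$ at $q$. For $c\in A$, the function $\ip{\ell_c-\ell_a}{\cdot}$ is nonnegative on the cone $\{z\ge0:Gz=0\}$. By Farkas' lemma, some $x_c$ in the row space of $G$ satisfies $\ell_c-\ell_a+x_c\ge0$. These vectors satisfy (i) and (ii) of Definition~\ref{def:cert}.

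The centerpoint theorem~\cite[Sec.~1.4]{matousek} states that, for any finite multiset in a space of dimension $d$, there is a point $h$ such that every closed halfspace containing $h$ contains at least a $1/(d+1)$ fraction of the multiset. Such a point lies in the convex hull of the multiset. Applying the theorem within the span of the $x_c$ gives (iii).

{\bf Compactness:} Consider all pairs of a point $q\in\Delta_\eta$ and an $A$-certificate at $q$. Let $L$ be the largest entry of the loss. By (i), all coordinates of $x_c$ lie in $[-L,L/\eta]$, and hence so do those of $h$. Conditions (i), (ii) and $h\in\conv\{x_c\}$ are preserved under limits. So is the counting condition in (iii), because for each fixed $z$ the same qualifying subset of $A$ occurs infinitely often along any convergent sequence. Thus the set of pairs is compact. The set $\mathcal{H}$ of vectors $h$ that occur in them is compact as well, and so is $\conv\mathcal{H}$.

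{\bf The mixture:} A certificate at $p$ has $\ip{h}{p}=0$. By the minimax theorem,
\begin{align}
\min_{h\in\conv\mathcal{H}}\,\max_{p\in\Delta_\eta}\ip{h}{p}=\max_{p\in\Delta_\eta}\,\min_{h\in\conv\mathcal{H}}\ip{h}{p}\le0. \nonumber
\end{align}
By Carath\'eodory's theorem, a minimizer on the left is a convex combination, with positive weights, of at most $n+1$ elements of $\mathcal{H}$. This proves \eqref{eq:mixture}.

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}
{\bf The limit tree:} There are finitely many choices for the lengths of the lists and for the actions at the leaves. Along some sequence $\eta\to0$, these choices are constant and all the unit vectors converge. Rank cannot increase in the limit, so we obtain a sign tree of the same type.

Call $p\in\Delta$ {\it generic} if it has full support and is orthogonal to none of the vectors in the limit tree. Generic points are dense in $\Delta$. For all small $\eta$ in the sequence, a given generic $p$ lies in $\Delta_\eta$ and follows the same path in the tree for $\eta$ as in the limit tree. Hence, the limit tree returns an optimal action at every generic point.

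{\bf The cascade:} Delete the nodes that no generic point visits. For a remaining node $v$, let $\Gamma_v$ be the closure of the set of generic points that visit $v$. Then $\Gamma_v=\Delta$ at the root, each internal $\Gamma_v$ is the union of the sets $\Gamma_w$ of its children, and $\Gamma_v\subseteq Q_a$ at a leaf with action $a$.

The full-support points that satisfy strictly all the sign conditions on the path to $v$ form a nonempty, relatively open, convex set. Generic points are dense in this set. Therefore, $\Gamma_v$ is the polytope in $\Delta$ defined by the weak forms of these sign conditions.

For $v$ at depth $i-1$, choose $G_v\in\R^{d_i\times n}$ whose row space contains the list of $v$. Use the least-squares stage for $G_v$ on the convex set $C=G_v\Gamma_v$, and link $u$ to the first child $w$ with $u\in G_v\Gamma_w$. Suppose that $p\in\Gamma_v$ and that the output $w$ is reachable at $p$. Since $G_v\Gamma_w$ is closed, it contains $G_vp$. The weak sign conditions of $w$ at the node $v$ depend only on $G_vp$, so $p$ satisfies them, and $p\in\Gamma_w$. By induction, $p\in\Gamma_v$ for every node $v$ that is reachable at $p$. Thus the cascade is calibrated.

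\section{Proof of Lemma~\ref{lem:prox}}
\label{app:prox}
For each $q\in\Delta$, some point $u_q$ in the relative interior of $C$ has $\ip{q}{\psi(u_q)}<H(q)+\delta/3$. To obtain it, move a near-minimizer slightly towards a relative interior point and use convexity. By the continuity of $H$, the point $u_q$ satisfies the same inequality for all distributions near $q$. Cover $\Delta$ by finitely many such neighborhoods, and let $U$ be the convex hull of the corresponding points. Then
\begin{align}
\min_{w\in U}\ip{q}{\psi(w)}\le H(q)+\delta/3\qquad\text{for all }q\in\Delta. \nonumber
\end{align}
A convex function is Lipschitz on each compact subset of the relative interior of its domain~\cite[Thm.~10.4]{rockafellar}. Let $\Lambda$ be a common Lipschitz constant of the $\psi_y$ on $U$.

For $\eta>0$, define the proximal maps
\begin{align}
T_y(u)=\argmin_{w\in U}\Big\{\psi_y(w)+\frac{\|w-u\|^2}{2\eta}\Big\}. \nonumber
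\end{align}
They are continuous, since the minimizer is unique and $U$ is compact. Fix $u\in U$ and put $g_y=(u-T_y(u))/\eta$. The optimality condition is
\begin{align}
\psi_y(w)\ge\psi_y(T_y(u))+\ip{g_y}{w-T_y(u)}\qquad\text{for all }w\in U. \nonumber
\end{align}
Taking $w=u$ gives $\eta\|g_y\|^2\le\Lambda\eta\|g_y\|$, so that $\|g_y\|\le\Lambda$ and $\psi_y(T_y(u))\ge\psi_y(u)-\eta\Lambda^2$. Also, $\ip{g_y}{w-T_y(u)}=\ip{g_y}{w-u}+\eta\|g_y\|^2$. It follows that
\begin{align}
\psi_y(w)\ge\psi_y(u)-\eta\Lambda^2+\ip{g_y}{w-u}. \nonumber
\end{align}
If $q$ fits $u$, then $\|\sum_yq_yg_y\|\le\rho/\eta$. Averaging the last inequality with weights $q_y$, at a best $w\in U$ for $q$, gives
\begin{align}
\ip{q}{\psi(u)}\le H(q)+\frac\delta3+\eta\Lambda^2+\frac{\rho\,\mathrm{diam}(U)}{\eta}. \nonumber
\end{align}
Choose first $\eta$ and then $\rho$ so that each of the last two terms is at most $\delta/3$.

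\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}
Take $\delta$ from Lemma~\ref{lem:uniform}. We show by induction on $i$ that there are a system of dimension $\prod_{j\le i}(d_j+1)-1$ and a map $\nu$ from its domain to the nodes at depth $i$, such that $\nu(u)$ is $\delta$-reachable at every $q$ that fits $u$. The case $i=1$ is Lemma~\ref{lem:prox}, and the case $i=k$ proves the lemma. Suppose that $(U,T,\rho)$ and $\nu$ have been built for some $i<k$. In this proof, $D$ denotes the dimension of that system, and $d=d_{i+1}$.

{\bf Shifted grids:} By uniform continuity, there is $\zeta>0$ such that each map $u\mapsto u-T_y(u)$ changes by at most $\rho/2$ between points of $U$ at $\ell_\infty$ distance at most $\zeta$. For $\kappa=0,\ldots,D$, let $Z_\kappa=\zeta\big(\mathbb{Z}+\frac{\kappa}{D+1}\big)$ and
\begin{align}
\beta_\kappa(u)=\min\Big\{1,\ \frac{2(D+1)}{\zeta}\min_{1\le j\le D}\mathrm{dist}(u_j,Z_\kappa)\Big\}. \nonumber
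\end{align}
Each coordinate $u_j$ is at distance less than $\zeta/(2(D+1))$ from at most one $Z_\kappa$. There are $D$ coordinates and $D+1$ grids, so every $u$ has $\beta_\kappa(u)=1$ for some $\kappa$.

The set $\{\beta_\kappa>0\}$ is a disjoint union of open cubes of side $\zeta$. In each such cube that meets $U$, fix a representative $u^\circ\in U$. For $u\in U$ in this cube, let $v_\kappa(u)=\nu(u^\circ)$.

{\bf The new system:} For each node $v$ at depth $i$, let $(U^v,T^v,\rho^v)$ be the system that Lemma~\ref{lem:prox} gives for its stage, and let $\pi^v$ be the nearest-point projection onto $U^v$. Let $W\subset\R^d$ be a closed ball centered at the origin that contains every $U^v$. On $U'=U\times W^{D+1}$, define
\begin{align}
T'_y(u,w_0,\ldots,w_D)=\Big(T_y(u),\ \Big(\beta_\kappa(u)\,T_y^{v_\kappa(u)}\big(\pi^{v_\kappa(u)}w_\kappa\big)\Big)_{\kappa=0}^{D}\Big), \nonumber
\end{align}
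where block $\kappa$ is zero if $\beta_\kappa(u)=0$. This map takes values in $U'$. It is continuous, because $v_\kappa$ is constant on each cube, $\beta_\kappa$ vanishes on the boundaries of the cubes, and $W$ is bounded. Let $\rho'=\min\{\rho/2,\min_v\rho^v\}$. The new dimension is $D+(D+1)d=(D+1)(d+1)-1$.

Given $(u,w)\in U'$, take the first $\kappa$ with $\beta_\kappa(u)=1$, and put $v=v_\kappa(u)$. Let $\nu'(u,w)$ be the child of $v$ to which $\pi^vw_\kappa$ is linked. Suppose that $q$ fits $(u,w)$. By the choice of $\zeta$, the distribution $q$ fits the representative $u^\circ$ in the old system, so $v$ is $\delta$-reachable at $q$. Moreover, the point $z=\sum_yq_yT^v_y(\pi^vw_\kappa)$ lies in $U^v$. Since projection does not increase distances,
\begin{align}
\|\pi^vw_\kappa-z\|\le\|w_\kappa-z\|\le\rho^v. \nonumber
\end{align}
Hence $q$ fits $\pi^vw_\kappa$ in the system of $v$, and the node $\nu'(u,w)$ is $\delta$-reachable at $q$.

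\section{Proof of Theorem~\ref{thm:cascade}}
\label{app:cascade}
{\bf Upper bound:} In Algorithm~\ref{alg:main}, omit the tests of zero vectors, whose answers are known, and normalize the others. Pad short searches and unused rounds with empty lists. This gives a sign tree whose type consists of $R$ copies of $(1,\ldots,1,\varphi,1)$, with $\lceil\log_2(n+1)\rceil$ initial ones in each copy. The type does not depend on $\eta$. Lemmas~\ref{lem:correct} and~\ref{lem:limit} now give the bound.

{\bf Lower bound:} We use the flat argument of~\cite{ffw2021}, with a limit that removes the need for minimizers. Fix $p$ of full support and a stage of dimension $d$. We claim that there are a subspace $V\ni p$ of codimension at most $d$ and an output $o$ that is reachable throughout $V\cap\Delta$.

Apply Lemma~\ref{lem:prox} with $\delta=1/i$. By Brouwer's theorem, some $u_i$ satisfies $u_i=\sum_yp_yT_y(u_i)$. Let $V_i$ be the kernel of the $d\times n$ matrix with columns $u_i-T_y(u_i)$. Then $p\in V_i$, and $\chi(u_i)$ is $(1/i)$-reachable throughout $V_i\cap\Delta$. Pass to a subsequence on which $\chi(u_i)=o$ is constant and $\Pi_{V_i}\to\Pi_V$. The subspace $V$ contains $p$ and has codimension at most $d$.

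Let $q\in V\cap\Delta$ have full support. For large $i$, the vector $\Pi_{V_i}q$, rescaled to have sum one, lies in $V_i\cap\Delta$, and these vectors converge to $q$. By Lemma~\ref{lem:uniform}, $o$ is reachable at $q$. Any other point of $V\cap\Delta$ is a limit of full-support points on its segment to $p$, so the claim follows by continuity.

In a calibrated cascade, apply the claim at the root, move to the child $o$, and repeat. The intersection of the $k$ subspaces contains $p$ and has codimension at most $\sum_id_i$. The final leaf is reachable at every distribution in this intersection, so its action is optimal there. Hence $\varphi\le\sum_id_i$.

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}
The spread distributions form a compact set, and so do the distributions supported in members of $\cF$. Each action has positive regret throughout one of these two sets. Hence, for some $\gamma>0$, no action has regret less than $\gamma$ at a point of each set. Take the system of Lemma~\ref{lem:product} for this $\gamma$. Then no $u\in U$ is fitted both by a spread distribution and by a distribution supported in a member of $\cF$. Put $g_j(u)=u-T_j(u)$ and $\mu=2D/n$, and let $L>0$ bound all $\|g_j(u)\|$.

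{\bf The fixed point:} Fix $\lambda>0$. For $u\in U$ and $w\in[0,1]^n$, let
\begin{align}
\sigma_j(u,w)=g_j(u)^\top\Big(\lambda I+\sum_iw_i^2\,g_i(u)g_i(u)^\top\Big)^{-1}g_j(u)\le\frac{L^2}{\lambda}. \nonumber
\end{align}
Let $w_{\min}=\min\{1,\sqrt{\lambda\mu}/L\}$. The map
\begin{align}
(u,w)\mapsto\bigg(\frac{\sum_jw_jT_j(u)}{\sum_jw_j},\ \Big(\max\{1,\sigma_j(u,w)/\mu\}^{-1/2}\Big)_{j=1}^n\bigg) \nonumber
\end{align}
is continuous and sends $U\times[w_{\min},1]^n$ into itself. Let $(u,w)$ be a fixed point, which exists by Brouwer's theorem. Let $X$ be the $n\times D$ matrix with rows $w_jg_j(u)^\top$, and set
\begin{align}
P=X(X^\top X+\lambda I)^{-1}X^\top. \nonumber
\end{align}
The equation for $u$ says that $X^\top\one=0$. The equation for $w$ gives $P_{jj}=w_j^2\sigma_j=\min\{\sigma_j,\mu\}$. Therefore,
\begin{align}
0\preceq P\preceq I,\qquad\mathrm{tr}\,P\le D,\qquad P\one=0,\qquad P_{jj}\le\mu\ \text{ for all }j. \label{eq:P}
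\end{align}
If $w_j<1$, then $P_{jj}=\mu$. By the trace bound, this happens for at most $D/\mu=n/2$ labels. Hence, $J=\{j:w_j=1\}$ has at least $n/2$ elements.

{\bf The separating vectors:} The distribution $w/\sum_jw_j$ is spread and fits $u$. Thus, for every $F\in\cF$, no distribution supported in $F$ fits $u$. Equivalently, $\conv\{g_j(u):j\in F\}$ is at distance more than $\rho$ from the origin. The direction $z_F$ of its nearest point is a unit vector with $\ip{z_F}{g_j(u)}\ge\rho$ for all $j\in F$.

The vector $Xz_F$ is therefore nonnegative on $F$. If $F$ meets $J$, then $\|Xz_F\|\ge\rho$, and we put $x_F=Xz_F/\|Xz_F\|$. Now $(I-P)X=\lambda X(X^\top X+\lambda I)^{-1}$. The singular values of this matrix have the form $\lambda s/(s^2+\lambda)$, which is at most $\sqrt\lambda/2$. Consequently,
\begin{align}
\|(I-P)x_F\|\le\frac{\sqrt\lambda}{2\rho}. \label{eq:almost}
\end{align}

{\bf The limit:} The number $\rho$ does not depend on $\lambda$. Let $\lambda\to0$ along a sequence on which $J$ is constant and on which $P$ and all the $x_F$ converge.The limit $P$ satisfies \eqref{eq:P}. Each limit $x_F$ is a unit vector that is nonnegative on $F$, and by \eqref{eq:almost} it lies in $E=\ker(I-P)$. Since $\Pi_E\preceq P$, the subspace $E$ has dimension at most $D$, and the diagonal entries of $\Pi_E$ are at most $\mu$. Finally, $\ip{x}{\one}=\ip{Px}{\one}=\ip{x}{P\one}=0$ for all $x\in E$.

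\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}
Let $\xi_j=\mathbb{I}(j\in F)$, $\Pi=\Pi_E$ and $\mathcal{B}=\{x\in E:\|x\|_1\le1\}$. Define
\begin{align}
Z=\sup_{x\in\mathcal{B}}\sum_j(\theta-\xi_j)\,x_j^-\ \ge0. \nonumber
\end{align}
Every $x\in E$ has sum zero, so that $\sum_jx_j^-=\|x\|_1/2$. Hence \eqref{eq:sample} holds whenever $Z\le\theta/4$. By Markov's inequality, it suffices to prove that $\E Z\le\theta/8$.

Let $\varepsilon_j$ be independent uniform signs. The contraction lemma~\cite[Lemma~26.9]{ssbd} states that $\E\sup_x\sum_j\varepsilon_jf(x_j)\le\E\sup_x\sum_j\varepsilon_jx_j$ for any $1$-Lipschitz $f$ and any bounded set of vectors $x$. We symmetrize, and then apply this lemma with $f(z)=z^-$ to the coordinates in $F$, conditionally on $F$. This gives
\begin{align}
\E Z\le2\,\E\sup_{x\in\mathcal{B}}\sum_j\varepsilon_j\xi_jx_j^-\le2\,\E\sup_{x\in\mathcal{B}}\sum_j\varepsilon_j\xi_jx_j\le2\,\E\max_i|Y_i|, \nonumber
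\end{align}
where $Y_i=\sum_j\Pi_{ij}\varepsilon_j\xi_j$. The last step uses $x=\Pi x$ and $\|x\|_1\le1$.

We have $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le\mu$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}\le\mu$. Let $s=1/(32\mu)$. Since $\cosh z-1\le z^2$ for $|z|\le1$,
\begin{align}
\E e^{\pm sY_i}=\prod_j\big(1+\theta(\cosh(s\Pi_{ij})-1)\big)\le e^{\theta s^2\mu}. \nonumber
\end{align}
Summing over $i$ and both signs, and using Jensen's inequality, we obtain
\begin{align}
\E\max_i|Y_i|\le\frac{\ln(2n)}{s}+\theta s\mu=32\mu\ln(2n)+\frac{\theta}{32}=\frac{\theta}{16}. \nonumber
\end{align}
Thus $\E Z\le\theta/8$.

\section{Proof of Theorem~\ref{thm:random}}
\label{app:random}
Let $\theta=n^{-5/t}$, so that $n^{-5/6}\le\theta\le1/32$, and let $\mu=\theta/(1024\ln(2n))$. Draw $n^3$ independent sets, each containing every label independently with probability $\theta$. Let $\cF$ be the resulting family. All the limits below are uniform in $t$.

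{\bf Sizes and intersections:} By Hoeffding's inequality, the probability that some set is empty or has more than $n/4$ elements is at most $n^3\big(e^{-\theta n}+e^{-2(7/32)^2n}\big)$, which tends to zero. The probability that some $t$ labels lie together in $t$ of the sets is at most $n^t\,n^{3t}\,\theta^{t^2}=n^{-t}$.

Outside these events, the loss \eqref{eq:loss} is defined with $b=t-1$. It has at most $n^3+\sum_{s<t}n^s\le n^t$ actions, and Lemma~\ref{lem:local} gives the stated bounds on $\varphi$ and $\CS$.

{\bf All balanced subspaces:} Cover $[-1,1]^{n\times n}$ by $(2n^3)^{n^2}$ cubes of side $n^{-3}$. From each cube that contains the projector of a $\mu$-balanced subspace, select one such subspace. Then every $\mu$-balanced $E$ has a selected $E'$ with $\|\Pi_E-\Pi_{E'}\|\le n^{-2}$.

Fix a selected $E'$ and a set $J$ with $|J|\ge n/2$. For large $n$, a random set misses $J$ with probability at most $e^{-\theta n/2}\le1/6$. By Lemma~\ref{lem:sample}, with probability at least $1/3$ it both meets $J$ and satisfies \eqref{eq:sample} for $E'$. The probability that some pair $(E',J)$ has no such set in $\cF$ is therefore at most
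\begin{align}
2^n\,(2n^3)^{n^2}\,(2/3)^{n^3}, \nonumber
\end{align}
which tends to zero. For $n\ge n_0$, we can thus fix a family $\cF$ for which none of these bad events occurs.

{\bf The lower bound:} Take a calibrated cascade, define $D$ by \eqref{eq:D}, and suppose that $2D/n\le\mu$. Theorem~\ref{thm:global} gives a set $J$ and a $\mu$-balanced subspace $E$. Choose $E'$ as above, and choose $F\in\cF$ that meets $J$ and satisfies \eqref{eq:sample} for $E'$.

The unit vector $x_F\in E$ is nonnegative on $F$, and $x'=\Pi_{E'}x_F$ satisfies $\|x'-x_F\|\le n^{-2}$. In particular, $\|x'\|_1\ge\|x'\|\ge1/2$. Hence,
\begin{align}
\frac{n^{-5/6}}{8}\le\frac\theta4\|x'\|_1\le\sum_{j\in F}(x_j')^-\le\|x'-x_F\|_1\le n^{-3/2}, \nonumber
\end{align}
which is false for large $n$. Therefore,
\begin{align}
D>\frac{n\mu}{2}=\frac{n^{1-5/t}}{2048\ln(2n)}. \nonumber
\end{align}
The case of one stage gives the bound on $\CC(\ell)$.

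\end{document}
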